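# When Do Two Polyhedral Relaxations of MAP-MRF Coincide for All Domains? A Characterisation and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

The LP relaxation of soft constraint optimisation (MAP-MRF) can be tightened by adding zero interactions and marginalisation constraints. Werner arranged the resulting relaxations in a hierarchy and asked when two of them coincide. We answer this question for coincidence over all finite domains. One relaxation is always at least as tight as another if and only if the constraints of the second can be met by randomly gluing the distributions of the first along chordal graphs. The criterion is a linear system with countably many unknowns that mentions neither states nor weights. It also determines the worst-case ratio of the two bounds for non-negative weights. We then prove that coincidence for all finite domains is undecidable, even for binary interactions and two nested families of clusters of bounded size. Hence no effective system of rules derives all such coincidences, and the number of states needed to tell two relaxations apart has no computable bound.

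## 1. Introduction

MAP-MRF asks for the maximum of a sum of functions of discrete variables. Its standard linear programming (LP) relaxation can be tightened by introducing distributions over further sets of variables and tying them to the existing ones by marginalisation. Werner [17] described each relaxation of this kind by its set $J$ of marginalisation constraints, and designed a cutting plane algorithm that enlarges $J$. How to choose the additions is still being studied [15, 10].

Different sets $J$ can define the same polytope once the auxiliary distributions are projected away. Characterising when they do is left open in [17, §6.2]. We settle this problem in the form that depends on the two sets alone, where equality is required for all finite domains (equivalently, all sufficiently large ones). For one given choice of domains the question is a finite computation. Small domains can have additional coincidences, which we do not classify.

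Our results are as follows.

**A characterisation (§3–4).** Distributions that agree on their overlaps can be glued along a junction tree, in which a variable may have several copies. The results can be marginalised and mixed. Theorem 1 says that, with countable mixtures, these operations account for *every* inclusion between two relaxations that holds for all domains. It also gives the exact worst-case ratio of any two bounds for non-negative weights.

Zhang et al. [18] gave operations on marginalisation constraints that preserve the polytope, and thus sufficient conditions. The necessary and sufficient conditions known to us compare a relaxation with the exact problem. They are due to Vorob'ev [16] for relaxations without auxiliary distributions (see also [1]), to Carbonnel et al. [2] for Sherali–Adams levels, and to Greco and Scarcello [5] for local consistency of relations. Theorem 1 allows both relaxations to be arbitrary.

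**Finite cases (§5).** The criterion becomes finite when the second relaxation has no auxiliary distributions, adds one zero interaction coupled only to the original interactions, or is exact.

**Undecidability (§6–7).** In general there is no decidable criterion. Theorem 2 shows this in the usual setting, where interactions are binary and clusters agree on all their intersections. No algorithm decides whether adding given clusters can ever improve the bound, even if all clusters have size at most an absolute constant.

Undecidability is known for conditional independence implication [11], where the constraints are non-linear, and for conservative extensions of database rules [9]. Here both objects are explicit linear programs, and only the domain size is unbounded. We use neither result.

Throughout, $[\![\omega]\!]$ is the truth value of $\omega$. A graph, possibly infinite, is *chordal* if it has no induced cycle of length at least four. Cliques are non-empty and need not be maximal. A vertex is *simplicial* if its neighbours are pairwise adjacent, and $N[w]$ consists of $w$ and its neighbours.

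## 2. Problem formulation

Let $V$ be a finite set of variables with finite non-empty domains $X_v$, and write $X_A=\prod_{v\in A}X_v$. Let $E$ be a set of non-empty subsets of $V$ that covers $V$. Given interactions $\theta_A\colon X_A\to\mathbb R$, the problem is

$$\max_{x_V}\sum_{A\in E}\theta_A(x_A).\tag{1}$$

A *relaxation* consists of a set $\bar E\supseteq E$ of non-empty subsets of $V$ and a set $J$ of pairs $(A,B)\in\bar E^2$ with $B\subset A$. We refer to it by $J$. These are the relaxations of [17] under its standing assumption (4). The polytope $P(J)$ consists of the families of probability distributions $\mu_A$ on $X_A$, $A\in\bar E$, such that

$$\sum_{x_{A\setminus B}}\mu_A(x_A)=\mu_B(x_B),\qquad (A,B)\in J,\ x_B\in X_B.\tag{2}$$

Let $L(J)$ be its projection on the distributions $\mu_A$ with $A\in E$. The resulting upper bound on (1) is $U_J(\theta)=\max\{\theta^\top\mu\mid\mu\in L(J)\}$.

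If $L(J)\subseteq L(J')$ holds for some domains, it holds for smaller ones: map the larger domains onto the smaller ones, fixing their elements.

Let $\mathcal C$ be a family of subsets of $V$, called clusters, such that each $A\in E$ lies in a cluster. The *cluster relaxation* $\mathcal C$ uses all non-empty subsets of clusters and all pairs $B\subset A$. A point of $P(\mathcal C)$ amounts to distributions on the clusters, any two of which agree on their intersection.

**Example.** Let $E=\{12,23,34\}$, $\mathcal C=E$ and $\mathcal C'=\{123,134\}$. Given $\mu\in P(\mathcal C)$, form the Markov chain along the path $1,2,3,4$. Its marginals give a point of $P(\mathcal C')$, so $L(\mathcal C)=L(\mathcal C')$. The distribution on $134$ is built with the help of a variable outside this cluster. The next section describes such constructions in general.

## 3. Patterns

### 3.1. Faces

For a non-empty $S\subseteq V$, consider the undirected graph whose nodes are the supersets of $S$ in $\bar E$ and whose edges are the pairs of $J$ between them. A *face over $S$* is $S$ together with a connected component of this graph. For $\emptyset\ne S'\subseteq S$, the restriction $f|_{S'}$ is the face over $S'$ whose component contains that of $f$. For $A\in\bar E$, let $[A]$ be the face over $A$ whose component contains $A$.

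If $\mu\in P(J)$, all members of the component of $f$ have the same marginal on $S$. Call it $\mu_f$. The marginal of $\mu_f$ on $S'$ is $\mu_{f|_{S'}}$. Conversely, any family $(\mu_f)$ with this property gives a point of $P(J)$, namely $\mu_A=\mu_{[A]}$.

A cluster relaxation has exactly one face over each non-empty subset of a cluster.

### 3.2. Chordal graphs over a relaxation

A *$J$-graph* is a chordal graph, possibly infinite, with the following data.

- Each vertex is coloured by a variable, and adjacent vertices have different colours.
- Each clique has a *type*, which is a face over its set of colours. The type of a subclique is the corresponding restriction.

For a cluster relaxation, the second condition just says that the colours of each clique lie in a cluster.

**Lemma 1.** *In a chordal graph without infinite cliques, any two vertices $u,v$ are joined by finitely many induced paths.*

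*Proof.* We use the following fact.

(F) If $a,b$ are distinct non-adjacent neighbours of $w$, every walk from $a$ to $b$ meets $N[w]\setminus\{a,b\}$.

Otherwise a shortest $a$–$b$ path on the vertices of the walk would form an induced cycle with $w$.

Consider the tree of initial segments of induced $u$–$v$ paths. If a segment ending in $w$ has two continuations $a,b$, the rest of the two paths forms an $a$–$b$ walk that meets $N[w]$ only in $a,b$. By (F), the continuations form a clique, so there are finitely many. If the tree is infinite, König's lemma gives an induced ray $u=u_0,u_1,\dots$, each initial segment of which extends to an induced $u$–$v$ path.

Let $D$ be the set of vertices with infinitely many neighbours on the ray. They are not on the ray, and by (F) each is adjacent to a whole tail of it. Two non-adjacent members of $D$ would give an induced 4-cycle, so $D$ is finite. Choose $n$ such that $u_n$ is adjacent to all of $D$, and an induced $u$–$v$ path $W$ that starts with $u_0,\dots,u_{n+1}$. Then $W$ avoids $D$, so $N[u_i]$ misses $W$ for some $i$.

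Take an induced $u$–$v$ path $W'$ that starts with $u_0,\dots,u_{i+1}$. Walk from $u_{i-1}$ back to $u$, along $W$ to $v$, and back along $W'$ to $u_{i+1}$. This contradicts (F) for $w=u_i$. ∎

A *pattern on $A\subseteq V$* is a finite $J$-graph with one marked vertex of each colour in $A$, such that every unmarked vertex lies on an induced path between two marked ones. Up to isomorphism, these patterns form a countable set $\Pi_J(A)$. For $A\in\bar E$, the *trivial pattern* $\kappa_A$ is a single clique of type $[A]$.

Let $u_A=(u_v)_{v\in A}$ be vertices of a $J$-graph, with $u_v$ of colour $v$. Mark them, and take the subgraph induced by them and all induced paths between them. By Lemma 1 this is a pattern, denoted $\operatorname{pat}(u_A)$. Applied inside a pattern $p$ to the marked vertices with colours in $B\subseteq A$, the same operation defines the *restriction* $p|_B$. Since we take induced subgraphs,

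$$\operatorname{pat}(u_A)|_B=\operatorname{pat}(u_B).\tag{3}$$

Moreover, $\operatorname{pat}(u_A)=\kappa_A$ exactly when $u_A$ is a clique of type $[A]$.

## 4. When is one relaxation as tight as another?

The criterion is the system (2) for the second relaxation, with joint states replaced by patterns of the first.

**Theorem 1.** *Let $(\bar E,J)$ and $(\bar E',J')$ be relaxations for the same $E$, and let $0\le\rho\le1$. The following are equivalent.*

*(a) $U_{J'}(\theta)\ge\rho\,U_J(\theta)$ for all finite domains and all $\theta\ge0$.*

*(b) For all finite domains and every $\mu\in L(J)$, some $\nu\in L(J')$ satisfies $\nu\ge\rho\mu$.*

*(c) There are probability distributions $\lambda_A$ on $\Pi_J(A)$, $A\in\bar E'$, such that*

$$\sum_{p\,:\ p|_B=q}\lambda_A(p)=\lambda_B(q),\qquad (A,B)\in J',\ q\in\Pi_J(B),\tag{4a}$$

$$\lambda_A(\kappa_A)\ge\rho,\qquad A\in E.\tag{4b}$$

*In particular, $L(J)\subseteq L(J')$ for all finite domains if and only if (4) is solvable with $\rho=1$. The relaxations coincide for all finite domains if and only if this holds in both directions.*

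Clearly (b) implies (a). If (b) fails for $\mu$, separate $\rho\mu$ from the polyhedron of vectors dominated by a point of $L(J')$. This polyhedron is closed downwards, so the separating vector $\theta$ is non-negative, and it violates (a). For $\rho=1$, the inequality $\nu\ge\mu$ between distributions means $\nu=\mu$. It remains to prove that (b) and (c) are equivalent.

### 4.1. Gluing: (c) implies (b)

Let $\mu\in P(J)$ and let $G$ be a finite $J$-graph. Order its vertices so that the earlier neighbours of each vertex are pairwise adjacent. Draw states for the vertices in this order. For each vertex use the conditional distribution given by $\mu_f$, where $f$ is the type of the clique formed by the vertex and its earlier neighbours.

The result $\mu_G$ is the usual Markov distribution with prescribed consistent clique marginals [3]. It does not depend on the order, and its marginal on a clique of type $f$ is $\mu_f$. A simplicial vertex $w$ can be put last, so summing it out gives $\mu_{G-w}$.

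For a pattern $p$ on $A$, let $\mu^p$ be the marginal of this distribution on the marked vertices. We claim that the marginal of $\mu^p$ on $B\subseteq A$ is $\mu^{p|_B}$. Keep only the marks with colours in $B$, and delete unmarked simplicial vertices as long as possible. This preserves the marginal. No vertex of $p|_B$ is deleted, because an inner vertex of an induced path is not simplicial. By a theorem of Farber and Jamison [4], every non-simplicial vertex of a finite chordal graph lies on an induced path between two simplicial vertices. So the graph that remains is exactly $p|_B$, which proves the claim.

Now put $\nu_A=\sum_p\lambda_A(p)\mu^p$. The claim and (4a) give $\nu\in P(J')$. Since $\mu^{\kappa_A}=\mu_A$, condition (4b) gives $\nu_A\ge\rho\mu_A$ for $A\in E$.

### 4.2. A tower of feasible points

For the converse we construct points $\mu^0,\mu^1,\dots$ of $P(J)$, on growing domains, whose supports converge to a $J$-graph. The two devices that destroy cliques and cycles are adapted from Hodkinson and Otto [6] and Hubička et al. [7]. Level 0 is a Tseitin-type parity construction, as in [1].

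**Level 0.** For each face $g$ over a set $S$, give every $v\in S$ a bit $x_{v,g}$. The state of $v$ is the tuple of its bits. For a face $f$ over $T$, let $\mu_f^0$ be uniform subject to

$$\sum_{v\in S}x_{v,g}\equiv[\![g=f|_S]\!]\pmod 2$$

for all faces $g$ over sets $S\subseteq T$. Different equations involve different bits, and summing out one bit of an equation leaves its other bits uniform. Hence $\mu^0\in P(J)$. Different faces over the same set have disjoint supports.

**From level $k$ to level $k+1$.** A *cell* is a joint state with positive probability under some $\mu_f^k$, viewed as a set of pairs (variable, state). Its type is $f$. The type is unique, because the construction will preserve disjointness of supports. Non-empty subsets of cells are cells. We discard states that occur in no cell.

Let $G_k$ be the graph whose vertices and edges are the cells of size one and two. A *defect* of $G_k$ is an induced cycle of length at least four, or a clique that is not a cell. For a cell $x$ and a defect $Z$, we give the vertices of $x\cap Z$ random tags.

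- If $Z$ is a cycle, then $x\cap Z$ is empty, a vertex or an edge. Each tag is a uniform bit. The tags on an edge are equal, except on one fixed edge of $Z$, where they differ.
- If $Z$ is a clique, then $x\cap Z$ is a proper subset of $Z$. The tags are a uniformly random injection of $x\cap Z$ into $\{1,\dots,|Z|-1\}$.

A new state is an old state together with one tag for each defect containing it. To sample $\mu_f^{k+1}$, draw $x$ from $\mu_f^k$ and tag it, independently for different defects. Both tagging rules commute with passing to a subset of $x$, so $\mu^{k+1}\in P(J)$.

Forgetting the tags maps $\mu^{k+1}$ to $\mu^k$, and cells to cells of the same type. Moreover, *no defect lifts*: its vertices have no preimages in $G_{k+1}$ that retain all its edges. For a cycle this follows from parity, and for a clique from the pigeonhole principle.

### 4.3. The limit: (b) implies (c)

Let $X_v^\infty$ be the inverse limit of the domains of $v$. It is a compact metrisable space. Let $G_\infty$ have the elements of $X_v^\infty$ as its vertices of colour $v$. Two vertices are adjacent if their images are adjacent in every $G_k$.

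Distinctness and non-adjacency persist from one level to all higher ones. Hence a finite set of vertices induces the same graph in $G_\infty$ as its image does in $G_k$, for all large $k$. An induced cycle of length at least four in $G_\infty$ would therefore give a defect that lifts. So $G_\infty$ is chordal. Likewise, the image of a clique of $G_\infty$ is a cell at every level. These cells have a common type, which we assign to the clique. Thus $G_\infty$ is a $J$-graph.

By (b), there are points $\nu^k\in P(J')$ on the level-$k$ domains with $\nu_A^k\ge\rho\mu_A^k$ for $A\in E$. Map each $\nu^k$ down to all lower levels, and pass to a diagonal subsequence that converges at every level. The limits $\bar\nu^m\in P(J')$ are compatible across levels and satisfy $\bar\nu_A^m\ge\rho\mu_A^m$. Kolmogorov's extension theorem gives Borel probability measures $\nu_A$ on $X_A^\infty$, $A\in\bar E'$, such that $\nu_B$ is the marginal of $\nu_A$ whenever $(A,B)\in J'$.

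Let $\lambda_A$ be the distribution of $\operatorname{pat}(x_A)$ under $\nu_A$. We check that this map is Borel. The embeddings of a fixed pattern $p$ as an induced subgraph of $G_\infty$, preserving colours and types, form the intersection of a closed and an open set in a compact metrisable space. They are therefore $\sigma$-compact, and so is the set of tuples $x_A$ onto which they send the marked vertices. Each such embedding has its image inside $\operatorname{pat}(x_A)$. Hence $\operatorname{pat}(x_A)=p$ exactly when $p$ embeds at $x_A$ and no pattern with more vertices does. This is a Borel condition.

By Lemma 1, $\lambda_A$ is a probability distribution on $\Pi_J(A)$, and (3) gives (4a). For $A\in E$, consider the events that the level-$m$ image of $x_A$ lies in the support of $\mu_A^m$. They decrease with $m$ and have probability at least $\rho$. On their intersection, $x_A$ is a clique of type $[A]$. This proves (4b) and Theorem 1. ∎

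## 5. When is the criterion finite?

A *triangulation of $C\subseteq V$ in $J$* is a $J$-graph with exactly one vertex of each colour in $C$, and no others. It *covers* $A\in E$ if the vertices with colours in $A$ form a clique of type $[A]$.

**Corollary 1.** *Let $J$ be any relaxation.*

*(i) Let $\bar E'=E$. Then $L(J)\subseteq L(J')$ for all finite domains if and only if, for each $(A,B)\in J'$, the sets $A$ and $B$ are connected in $J$ through supersets of $B$.*

*(ii) Add one zero interaction on $C\notin\bar E$, coupled only to $A_1,\dots,A_m\in E$. This leaves $L(J)$ unchanged for all finite domains if and only if some triangulation of $C$ in $J$ covers $A_1,\dots,A_m$.*

*(iii) Over all finite domains and non-zero $\theta\ge0$, the infimum of the ratio of (1) to $U_J(\theta)$ is*

$$\max_\lambda\ \min_{A\in E}\ \Pr_{G\sim\lambda}[G\text{ covers }A],$$

*where $\lambda$ ranges over distributions on triangulations of $V$ in $J$.*

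*Proof.* In (i), every $\lambda_A$ must be concentrated on $\kappa_A$, so (4a) says $[A]|_B=[B]$.

The marked vertices of a pattern $p$ induce a triangulation, and $p|_A=\kappa_A$ exactly when it covers $A$. Conversely, every triangulation is a pattern. This gives (ii), using trivial patterns on $\bar E$ for sufficiency. It also gives (iii), by taking for $J'$ the relaxation with the single cluster $V$. ∎

In particular, a cluster relaxation is exact for all finite domains if and only if $E$ has a tree decomposition whose bags lie inside clusters. The lower bound in (iii) is the familiar argument with random subgraphs of small treewidth [14].

## 6. Undecidability

**Theorem 2.** *There is a constant $k_0$ for which the following problem is undecidable, and in fact $\Pi^0_1$-complete. The input is a hypergraph $E$ of arity two and two cluster families $\mathcal C\subseteq\mathcal C'$ for $E$, with clusters of size at most $k_0$. The question is whether $L(\mathcal C)=L(\mathcal C')$ for all finite domains.*

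For given domains, equality of the two rational polytopes is decidable. So the problem is in $\Pi_1^0$.

For hardness, §6.1 expresses non-halting of a counter machine by marginalisation constraints on infinite domains. (On finite domains, such constraints are known to encode all linear programs [13].) In §6.2 these constraints are made invariant under integer shifts. In §7 they are turned into a pair of cluster families.

### 6.1. Counter machines and stationary distributions

A two-counter machine has a halting state and one instruction in every other state. The instruction is either "increment $c_i$ and go to $q'$" or "if $c_i=0$ go to $q'$, else decrement $c_i$ and go to $q''$". By Minsky [12], there is a fixed machine $M$ for which halting from the counters $(n,0)$ is $\Sigma^0_1$-complete. Let $M_n$, $n\ge1$, start with zero counters, pass through new states $q_1,\dots,q_n$ that increment $c_1$, and then run $M$. Denote its run by $\gamma_0,\gamma_1,\dots$.

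Let the set $Q$ of *modes* consist of two signed copies $q^+,q^-$ of each state of $M_n$ and one more mode $\dagger$. A *configuration* is an element of $Q\times\mathbb Z^2$. A *rule* consists of a source mode, a target mode, and some conditions of the forms $c_i=0$ and $c_i'=c_i+\delta$ with $\delta\in\{-1,0,1\}$. We define three relations on configurations by listing their rules. In $R_1$ and $R_2$, counters stay unchanged unless stated otherwise.

- $R_1$ has the rules $q^+\to q'^{\,\pm}$ for each branch $q\to q'$ of an instruction, with the zero test or update of that branch. A decrement is allowed without any test. It also has the rules $q^-\to\dagger$, the rules $\dagger\to\dagger$ that decrement one counter, and the rules $\dagger\to q_1^\pm$ that require $c_1=c_2=0$.
- $R_2$ has the rules $q^+\to q^-$, $q^-\to q^+$ and $\dagger\to\dagger$.
- $R_3$ has the rules $u\to u$, $u\to\dagger$ and $\dagger\to u$ for each mode $u\ne\dagger$, with no conditions on the counters.

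Call a distribution $\sigma$ on configurations *stationary* if, for each $i=1,2,3$, some random pair in $R_i$ has both components distributed as $\sigma$. The same definition applies to counters modulo $N$.

**Lemma 2.** *If $M_n$ does not halt, there is a stationary distribution. If it halts, there is none modulo $N$ for all large $N$.*

*Proof.* Suppose $M_n$ does not halt, and consider the following random excursion. Starting with $t=0$, give $\gamma_t$ a fair random sign. On $+$, continue with $t+1$. On $-$, pass to mode $\dagger$ and decrement until both counters are zero.

On average, an excursion visits two signed configurations. The counters of $\gamma_t$ sum to at most $t$, so on average it visits at most $\sum_t(t+1)2^{-t-1}=2$ configurations in mode $\dagger$. Let $\sigma$ be the normalised expected number of visits. Consecutive configurations of concatenated independent excursions give the pair for $R_1$, and flipping the sign gives the pair for $R_2$. For $R_3$, use $\sigma(\dagger)\le1/2$ to exchange the mass of $\dagger$ with an equal amount of other mass, and fix the rest.

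Now suppose $M_n$ halts at time $T$, and let $\sigma$ be stationary modulo some $N>T$. By $R_2$, it is invariant under flipping signs. By $R_3$, $\sigma(\dagger)\le1/2$. So the modes $q^-$ have total mass at least $1/4$.

View the pair for $R_1$ as a flow, which is conserved at every set of configurations. At least $1/4$ enters mode $\dagger$, and all flow that leaves this mode goes to $\gamma_0^\pm$. With $m_t=\sigma(\gamma_t^+)$, we get $m_0\ge1/8$.

Next we bound the flow that decrements a zero counter. Let $\eta_i$ be the mass of configurations with sign $-$ and $c_i=N-1$. For $1\le j\le N-1$, the set of configurations in mode $\dagger$ with $j\le c_i\le N-1$ receives at least $\eta_i$ from outside. Flow can leave it only from configurations with $c_i=j$, so these have mass at least $\eta_i$. Summing over $j$ gives $(N-1)\eta_i\le1/2$. Thus the signed configurations with $c_i=N-1$ have mass at most $\varepsilon=1/(N-1)$.

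For $t<T$, the counters of $\gamma_t$ are smaller than $N$. Flow from $\gamma_t^+$ therefore goes to $\gamma_{t+1}^\pm$, unless it decrements a zero counter. Hence $2m_{t+1}\ge m_t-\varepsilon$, which gives

$$m_T\ge2^{-T-3}-\varepsilon.$$

This is positive for large $N$. But $\gamma_T^+$ has no successor in $R_1$, so $m_T=0$, a contradiction. ∎

### 6.2. A shift-invariant network

A *network* is a finite graph of *sites* and *links*, together with a family of sets of sites, called *blocks*. A site $s$ has a set $Y_s$ of values, and a link $e$ has a set $D_e$ of values. For each link $e$ at $s$ there is a map $\phi_{s,e}\colon Y_s\to D_e$. An assignment $y$ of values to sites *satisfies* the link $e=ss'$ if $\phi_{s,e}(y_s)=\phi_{s',e}(y_{s'})$.

A *solution* gives each block a distribution on the assignments to its sites that satisfy all links inside it. Any two of these distributions must agree on their common sites.

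Our network has five registers $\xi_0,\dots,\xi_4$. Each consists of a mode site with values in $Q$ and three sites $z_0,z_1,z_2$ with values in $\mathbb Z$. It represents a configuration with counters $c_i=z_i-z_0$. Let $R_0$ be equality of configurations, given by the rules $u\to u$ with unchanged counters. There are seven blocks, one for each triple

$$(\xi_0,R_0,\xi_4),\qquad(\xi_0,R_i,\xi_i),\qquad(\xi_i,R_0,\xi_4)\qquad(i=1,2,3).$$

Rewrite the conditions of the rules as $z_i=z_0$ and $z_i'=z_i+\delta$, and add $z_0'=z_0$ to every rule. There are nine possible conditions, each of the form $z=\tilde z+\delta$ for two sites $z,\tilde z$. The block for $(\xi,R,\xi')$ contains both registers and the following private sites.

- A rule site, whose values are the rules of $R$. It is linked to the two mode sites. These links have values in $Q$ and compare the mode with the source and the target of the rule, respectively.
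- For each of the nine conditions $z=\tilde z+\delta$, two sites with values in $\{\mathrm{on},\mathrm{off}\}\times\mathbb Z$. Each is linked through its first coordinate to the rule site, a rule being mapped to "on" exactly when it contains the condition. Through their second coordinates they are linked to $z$ and $\tilde z$, respectively. They are linked to each other by a link with values in $\mathbb Z\cup\{*\}$. Here $(\mathrm{off},m)$ is mapped to $*$, while $(\mathrm{on},m)$ is mapped to $m$ at the first site and to $m+\delta$ at the second.

Values of the two registers extend to a satisfying assignment of the block exactly when $z_0=z_0'$ and the two configurations are in $R$. Two blocks share at most one register.

A stationary distribution therefore gives a solution, with $z_0=0$ in all registers. Conversely, take a solution with all integers reduced modulo $N$. The blocks for $R_0$ force the five configurations to have the same distribution, and the other blocks make it stationary modulo $N$.

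We record the structure needed in §7. The integers act on all values by shifting the integer coordinate, if there is one. The maps $\phi_{s,e}$ commute with this action. Write $y^{(k)}$ for the shift of $y$ by $k$. The *class* of a value is its orbit under shifts by multiples of 3. Each site and each link has finitely many classes.

Regard values of different links as distinct. Call a link value *central* if it is neither an integer nor one of $q_1^\pm,\dots,q_n^\pm$. A *hub* is one of the following sets of link values:

- for $m\in\mathbb Z$, all central values and all values equal to $m$ or $m+1$;
- for $1\le i\le n$, all central values and all values equal to $q_i^\pm$ or, if $i<n$, to $q_{i+1}^\pm$.

Inspecting the sites gives the following property.

(H) For each site $s$ and each $y\in Y_s$, all the values $\phi_{s,e}(y)$ lie in one hub.

Distinct values in a hub have distinct classes. The graph of the network does not depend on $n$, and the hubs have size bounded independently of $n$.

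## 7. From the network to two cluster families

The family $\mathcal C$ will contain a separate way of gluing for each class of site values. The additional clusters of $\mathcal C'$ can be filled in by choosing among these at random. Their marginalisation constraints will force the choices to be a solution of the network.

### 7.1. The construction

Replace each site $s$ by three *rooms* $s_0,s_1,s_2$, and connect the rooms by *tracks*:

| Track | Rooms joined | Values |
|---|---|---|
| $\alpha_s$ | $s_0,s_1$ | $Y_s$ |
| $\beta_s$ | $s_0,s_2$ | $Y_s$ |
| $\iota_s$ | $s_1,s_2$ | $Y_s$ |
| $a_e$, for $e=ss'$ | $s_1,s'_1$ | $D_e$ |
| $b_e$, for $e=ss'$ | $s_2,s'_2$ | $D_e$ |

A track whose values fall into $t$ classes is a path of new variables $w_0,\dots,w_\ell$, where $\ell=2t+2$. Assign the classes bijectively to $w_2,w_4,\dots,w_{\ell-2}$. The variable assigned to the class of a value is its *tap*. The *ends* $w_0$ and $w_\ell$ go to the two rooms, and we identify a room with its set of ends.

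A value $y\in Y_s$ *selects* a tap on every track that ends in a room of $s$. On $\alpha_s,\beta_s,\iota_s$ this is the tap of $y$. On $a_e,b_e$ it is the tap of $\phi_{s,e}(y)$.

The hypergraph $E$ consists of all singletons, the edges of the tracks, and all pairs inside a room. The family $\mathcal C$ consists of these clusters:

1. For each hub, the taps of its values on the tracks $a_e$ and $b_e$.
2. For each site $s$ and each $y\in Y_s$, all taps selected by $y$.
3. For each room of $s$ and each $y\in Y_s$, the room together with the taps selected by $y$ on the tracks that end in it.
4. For each track, the triples $\{w_0,w_j,w_{j+1}\}$ with $1\le j\le\ell-3$, and $\{w_j,w_{j+1},w_\ell\}$ with $2\le j\le\ell-2$.

The family $\mathcal C'$ has the following *new* clusters in addition:

5. For each block, the union of the rooms of its sites.
6. For each track, the triple $\{w_0,w_1,w_\ell\}$ and the triples $\{w_1,w_j,w_{j+1}\}$ with $2\le j\le\ell-1$.

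Taps depend only on classes, so both families are finite and computable from $n$. Their clusters have size bounded independently of $n$.

A cluster of $\mathcal C$ contains ends from at most one room, and the only one that contains $w_1$ is $\{w_0,w_1,w_2\}$. This gives the following property.

(I) A cluster of $\mathcal C$ meets a new cluster in a subset of a room or of a track edge.

### 7.2. A solution makes the new clusters redundant

**Lemma 3.** *If the network has a solution, then $L(\mathcal C)=L(\mathcal C')$ for all finite domains.*

*Proof.* We build an infinite $\mathcal C$-graph $G$. Start with vertices $(a_e,d)$ and $(b_e,d)$ for all links $e$ and all $d\in D_e$, coloured by their taps. Make the vertices of each hub a clique. The vertices of central values are then adjacent to all others, and the rest form two chains of cliques. So this graph is chordal and each of its cliques lies in a hub.

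For each site $s$ and each $y\in Y_s$, add vertices in three steps.

- Add three vertices for the taps of $y$ on $\alpha_s,\beta_s,\iota_s$. Make them a clique together with all the vertices $(a_e,\phi_{s,e}(y))$ and $(b_e,\phi_{s,e}(y))$. The latter already form a clique by (H).
- Add a fresh copy of each room of $s$. Make it a clique together with the selected tap vertices of its tracks.
- For each end in these rooms, add fresh copies of the variables between it and the selected tap. Add them one at a time, starting next to the tap, and join each to the preceding vertex and to the copy of the end.

Each step attaches a clique along an existing clique, which preserves chordality. The colour sets of the attached cliques are clusters of kinds 2, 3 and 4. Thus $G$ is a $\mathcal C$-graph.

For a set $K$ of sites, let $\hat K$ consist of the rooms of these sites and the tracks that have both ends in those rooms. Then $\hat K\cap\hat K'=\widehat{K\cap K'}$. An assignment $y_K$ that satisfies the links inside $K$ defines a colour-preserving map $\hat K\to G$. A room of $s$ goes to its copy for $y_s$. On a track, both sides select the same tap vertex, so the two attached paths form a copy of the whole track. This map sends rooms and track edges to cliques, and it commutes with restriction to subsets of $K$.

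Every new cluster lies in $\hat K$ for some block $K$. For a non-empty subset $A$ of a new cluster, draw $y_K$ from the solution and let $\lambda_A$ be the distribution of the pattern of the image of $A$. This does not depend on $K$, because blocks agree on their common sites. For a non-empty subset $A$ of a cluster of $\mathcal C$, let $\lambda_A$ be concentrated on $\kappa_A$.

By (I), the two definitions agree when both apply. By (3), they solve (4) with $\rho=1$. Theorem 1 gives $L(\mathcal C)\subseteq L(\mathcal C')$, and the reverse inclusion holds because $\mathcal C\subseteq\mathcal C'$. ∎

### 7.3. Without a solution, the new clusters cut

**Lemma 4.** *If the network has no solution modulo some multiple $N$ of 3, then $L(\mathcal C)\ne L(\mathcal C')$ for some finite domains.*

*Proof.* Reduce all integers modulo $N$. The sets $Y_s$ and $D_e$ become finite. Give each an arbitrary cyclic group structure, unrelated to the shifts. Put $D_s=\prod_e D_e$ and $\phi_s=(\phi_{s,e})_e$, where $e$ ranges over the links at $s$.

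*Hiding a value among three rooms.* We use the idea of one-time truth tables [8]. Each track carries a *signal*, which we denote by the name of the track. The signals are two tables $\alpha_s,\beta_s\colon Y_s\to D_s$, an index $\iota_s\in Y_s$, and elements $a_e,b_e\in D_e$. Fix $s$, drop the subscript, and write $a=(a_e)_e$ and $b=(b_e)_e$.

A *view* of a room is a tuple of signals for its tracks that satisfies the condition of that room:

$$\begin{aligned}
s_0&:\quad\alpha(\cdot)-\beta(\cdot)=\phi_s(\cdot-h)\ \text{ for some }h\in Y_s,\\
s_1&:\quad a=\alpha(\iota),\\
s_2&:\quad b=\beta(\iota).
\end{aligned}\tag{5}$$

To *encode* $y\in Y_s$, draw $h$ and $\beta$ uniformly and independently, and set

$$\alpha(\cdot)=\beta(\cdot)+\phi_s(\cdot-h),\qquad\iota=y+h,\qquad a=\alpha(\iota),\qquad b=\beta(\iota).$$

The pair $(\alpha,\beta)$ does not depend on $y$. Each of the pairs $(\alpha,\iota)$ and $(\beta,\iota)$ is uniform. Hence:

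(E1) The view of each room $r$ has a distribution $\omega_r$ that does not depend on $y$, and each single signal is uniform.

(E2) The vector $b$ is uniform on $D_s$, and $a=b+\phi_s(y)$.

*A point of $P(\mathcal C)$.* The states of an end are the views of its room. The states of any other variable are the signals of its track. Let $k$ be a uniformly random multiple of 3 in $\mathbb Z_N$. Define $\mu$ on each cluster according to its kind.

- **Kind 1.** Draw $k$. Independently for each value $d\in D_e$ in the hub, put a uniform signal on its tap on $b_e$, and that signal plus $d^{(k)}$ on its tap on $a_e$.
- **Kind 2.** Draw $k$, encode $y^{(k)}$, and put each signal on the selected tap of its track.
- **Kinds 3 and 4.** The cluster contains ends of exactly one room $r$. Draw a view from $\omega_r$. Put it on the ends, and put its signals on the other variables.

We check that these distributions agree on all intersections.

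Two hubs either differ by a shift by a multiple of 3, or share the taps of at most one residue class of integers, besides taps of non-integer values. In both cases the uniform shift makes their distributions agree.

By (H) and (E2), the marginal of a cluster of kind 2 on the tracks $a_e,b_e$ is a marginal of a hub. Its other three taps lie in no hub, and they determine the site and the class of $y$, and hence the distribution. So all clusters of kinds 1 and 2 agree.

By (E1), the marginal of a cluster of kind 3 on its taps is a marginal of a cluster of kind 2. It therefore agrees with kinds 1 and 2, and with clusters of kind 3 for other rooms, since those intersections contain only taps. Clusters of kinds 3 and 4 for the same room agree by construction.

In each remaining case, one cluster has kind 4. The intersection is then at most one tap, or at most two consecutive inner variables shared with another cluster of kind 4. Both distributions put a single uniform signal on it. Thus $\mu\in P(\mathcal C)$.

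*The point is cut off.* Suppose $\nu\in P(\mathcal C')$ agrees with $\mu$ on $E$. Under $\nu$, almost surely, the ends in a room hold the same view and adjacent variables of a track carry the same signal. Here an end carries the signal recorded in its view. By induction along the triples $\{w_1,w_j,w_{j+1}\}$, the variables $w_1$ and $w_j$ carry the same signal for $j=2,\dots,\ell$. The triple $\{w_0,w_1,w_\ell\}$ then shows that $w_0$ and $w_\ell$ do too.

So, in the cluster of a block, any two rooms joined by a track agree on its signal. For a site $s$ of the block, let $h$ be the first witness in (5) for the view of $s_0$, in some fixed order. Put $y_s=\iota-h$. Then

$$a-b=\alpha(\iota)-\beta(\iota)=\phi_s(y_s).$$

For each link $e=ss'$ inside the block, this gives $\phi_{s,e}(y_s)=a_e-b_e=\phi_{s',e}(y_{s'})$. Since $y_s$ is a fixed function of the rooms of $s$, the resulting distributions of different blocks agree on their common sites. They form a solution modulo $N$, a contradiction. ∎

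### 7.4. Completing the proof

*Proof of Theorem 2.* If $M_n$ does not halt, Lemma 2 and §6.2 give a solution of the network. By Lemma 3, the relaxations coincide for all finite domains. If $M_n$ halts, the network has no solution modulo a large multiple of 3, and by Lemma 4 they differ for some finite domains. This reduces non-halting to the problem of the theorem, with cluster sizes bounded independently of $n$. ∎

**Corollary 2.** *The following hold already for the pairs in Theorem 2.*

*(i) There is no computable function $F$ such that coincidence for domains of size $F(|V|)$ implies coincidence for all finite domains.*

*(ii) No sound system of rules with recursively enumerable derivations proves every coincidence that holds for all finite domains.*

*(iii) For some pairs, (4) is solvable with $\rho=1$ but has no solution with finite supports.*

*Proof.* A function as in (i) would decide the problem. A system as in (ii) would enumerate the coinciding pairs, which is impossible for a $\Pi^0_1$-complete set. If (iii) failed, we could also enumerate them, by trying all finite supports and solving a finite rational LP for each. ∎

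By (ii), no effective extension of the reduction rules of [18] can be complete. By (iii), the countable mixtures in Theorem 1 cannot be replaced by finite ones. We have not tried to minimise $k_0$, and we do not know whether the problem is decidable for clusters of size three.
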